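\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bbf}{{\boldsymbol f}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\prob}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{An Elementary Proof of Exact Segmentation\\ for Total Variation Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total variation (TV) denoising returns a piecewise constant estimate, so it can be used to
locate the jumps of a noisy signal. A theorem of Sardy and Monajemi states that reliable exact
segmentation requires the jump signs to alternate, and that an explicit threshold then achieves
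it with an explicit probability if the jumps are high enough. Their argument uses lasso duality
and boundary crossing formulas for the Brownian bridge. We give a short proof that uses neither.
It rests on one lemma about the running means of a Gaussian sample. We obtain the same threshold
and the same probability at every sample size, with no approximation, and we make the required
jump height explicit.
\end{abstract}

\section{Introduction}

Let $\bbf=(f_1,\dots,f_N)$ be an unknown piecewise constant signal, observed through
\begin{equation}\label{eq:model}
y_i=f_i+\epsilon_i,\qquad \epsilon_i\stackrel{\rm i.i.d.}{\sim}{\rm N}(0,\sigma^2),
\qquad i=1,\dots,N,
\end{equation}
with $\sigma>0$. For a threshold $\lambda\ge0$, the TV estimate $\hat\bbf_\lambda$
\citep{ROF92} is the unique solution of
\begin{equation}\label{eq:TV}
\min_{\bg\in\mathbb R^N}\ \frac12\|\by-\bg\|_2^2+\lambda\|B\bg\|_1,
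\qquad (B\bg)_k=g_{k+1}-g_k .
\end{equation}
This article concerns the probability that $\hat\bbf_\lambda$ has exactly the jumps of $\bbf$.

Jump recovery by TV was studied by \citet{Rinaldo09} and \citet{HLL10}. \citet{QJ16} related
its failure to the irrepresentable condition of the lasso. \citet{RW14} showed that even
approximate recovery breaks down at a staircase, that is, at two consecutive jumps of equal
sign. \citet{MC20} considered the same obstruction for piecewise polynomial signals.

The result we prove is Theorem~3.2 of \citet{SM16}. Besides the necessity of alternating signs,
it gives a closed form threshold and a lower bound on the probability of exact segmentation.
Their derivation is the only one of this bound that we know. It rewrites \eqref{eq:TV} as a
lasso, solves the resulting optimality system, compares the dual vector with Brownian bridges
with drift, and applies two boundary crossing formulas. One crossing probability is approximated
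and another is neglected as exponentially small. The chance that a fitted jump has the wrong
sign is not included in the calculation.

We keep their plan of checking the optimality conditions one piece at a time, but we work
directly with the finite sample. The delicate constraint is an upper bound on running means of
the noise. Read backwards, these means have independent symmetric increments, so the chance that
any of them is too large is at most twice the chance that the last one is. The other constraints
need only a union bound. One lemma then covers both interior and boundary pieces, and it
accounts for all the terms just mentioned.

The ingredients are classical. The optimality conditions in partial sum form belong to the taut
string description of TV \citep{MvdG97,DK01}; see also \citet[Lemmas~2.1 and~2.2]{RW14}. The
independence of the increments is Helmert's, and is a discrete form of the transformation of
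\citet{Doob49} between the Brownian bridge and Brownian motion. The factor two is L\'evy's
inequality. For necessity we use the cyclic lemma of \citet{SA53} and \citet{Spitzer56}, which
\citet{RW14} had already applied to staircases. What is new is the way these facts are combined
in Lemma~\ref{lem:piece}. Each of them is proved below in the form needed.

Section~\ref{sct:dual} gives the optimality conditions. Section~\ref{sct:seg} states the theorem
and discusses the height of the jumps, and Section~\ref{sct:conclusion} concludes. The two
appendices contain the proofs.

\section{Dual formulation and fitting a piecewise constant}
\label{sct:dual}

\begin{defn}\label{def:pc}
The signal $\bbf$ has $L\ge2$ consecutive pieces, of lengths $N_1,\dots,N_L$ and levels
$h_1,\dots,h_L$, with $h_{l+1}\ne h_l$. We write $N_{\max}=\max_l N_l$. The jump signs are
$s_l=\sign(h_{l+1}-h_l)$ for $1\le l<L$, and we set $s_0=s_L=0$. The signs \emph{alternate} if
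$s_l=-s_{l-1}$ for $1<l<L$.
\end{defn}

\begin{defn}
TV achieves \emph{exact segmentation} (ES) at $\lambda$ if
$\sign(B\hat\bbf_\lambda)=\sign(B\bbf)$ coordinatewise, where $\sign(0)=0$.
\end{defn}

Let $\epsilon_{l,1},\dots,\epsilon_{l,N_l}$ be the noise on piece $l$ and let $\bar\epsilon_l$
be its mean. For $0\le i\le N_l$, put $b_{l,i}=\sum_{k=1}^i(\epsilon_{l,k}-\bar\epsilon_l)$.
Define the candidate levels and dual variables by
\begin{equation}\label{eq:candidate}
\hat h_l=h_l+\bar\epsilon_l+(s_l-s_{l-1})\frac{\lambda}{N_l},\qquad
w_{l,i}=\lambda s_{l-1}+(s_l-s_{l-1})\frac{\lambda i}{N_l}-b_{l,i}.
\end{equation}
The following criterion is Theorem~3.1 of \citet{SM16}, written in terms of the noise.

\begin{thm}\label{thm:KKT}
TV achieves ES at $\lambda$ if and only if
\begin{align}
s_l(\hat h_{l+1}-\hat h_l)&>0, && 1\le l<L, \label{eq:signs}\\
|w_{l,i}|&\le\lambda, && 1\le i<N_l,\quad 1\le l\le L. \label{eq:box}
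\end{align}
In that case $\hat\bbf_\lambda$ equals $\hat h_l$ on piece $l$.
\end{thm}

\section{Exact segmentation}
\label{sct:seg}

\subsection{A threshold for alternating jumps}

Let $\Phi$ be the standard Gaussian distribution function and let $Q=1-\Phi$. For
$0<\alpha<1/2$ and $n\ge1$, put
\[
z=\Phi^{-1}(1-\alpha/2),\qquad \delta_n=\sqrt{\frac{2\log(6n/\alpha)}{n}} .
\]

\begin{thm}\label{thm:ES}
Let the data follow \eqref{eq:model}, with $\bbf$ as in Definition~\ref{def:pc}.
\begin{enumerate}
\item[(i)] If $s_{l-1}=s_l$ for some $1<l<L$, then, whatever the jump heights,
\[
\prob(\text{ES at some }\lambda\ge0)\le 1/N_l .
\]
\item[(ii)] Suppose that the signs alternate. Fix $\lambda\ge\lambda^{\rm ES}:=\sigma N_{\max}z$,
and suppose that
\begin{equation}\label{eq:height}
|h_{l+1}-h_l|\ge r_l+r_{l+1}\quad(1\le l<L),\qquad
r_l:=|s_l-s_{l-1}|\frac{\lambda}{N_l}+\sigma\delta_{N_l}.
\end{equation}
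Then
\[
\prob(\text{ES at }\lambda)\ge(1-2\alpha)^{L-2}(1-\alpha)^2 .
\]
\end{enumerate}
\end{thm}

With $\lambda=\lambda^{\rm ES}$ this is the theorem of \citet{SM16}. Necessity there means that
the probability of ES tends to zero as the pieces grow, and part~(i) gives a rate.
Condition~\eqref{eq:height} specifies their hypothesis that the jumps are high enough. Since the
result holds at each sample size, $\alpha$ may depend on $N$. Their statement formally includes
$\alpha=0$, but this case is empty: the threshold is infinite and no finite jump is high enough.

The simulations of \citet{SM16} ask only for the correct jump locations, regardless of sign.
Both conclusions hold for this notion too. For part~(ii) this is immediate. Under the hypothesis
of part~(i), we show in Appendix~\ref{app:ES} that the probability of correct locations at some
$\lambda$ is at most
\begin{equation}\label{eq:locations}
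\frac1{N_l}+\sum_{j=l-1}^{l}Q\Bigl(\frac{|h_{j+1}-h_j|}{\sigma\sqrt{1/N_j+1/N_{j+1}}}\Bigr),
\end{equation}
which tends to zero for any fixed levels as the pieces grow.

\subsection{How high must the jumps be?}

The first term of $r_l$ is the size of the bias of $\hat h_l$, and it is needed. Suppose that
the signs alternate, that all pieces have length $n$, and that $\lambda=\lambda^{\rm ES}$. For a
jump between two interior pieces, the left side of \eqref{eq:signs} is Gaussian with mean
$|h_{l+1}-h_l|-h^*$, where $h^*=4\sigma z$ is the critical height identified by \citet{SM16}. If
such a jump has height at most $h^*$, then ES has probability at most $1/2$. On the other hand,
\eqref{eq:height} holds as soon as all heights are at least $h^*+2\sigma\delta_n$. For fixed
$\alpha$, every fixed height above $h^*$ is therefore sufficient once $n$ is large.

\section{Conclusions}
\label{sct:conclusion}

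The exact segmentation theorem follows from two symmetries of the noise within a piece.
Invariance under cyclic shifts rules out staircases. Symmetry of the increments of the running
means gives the threshold. The proof also explains the form of the probability bound: the pieces
succeed independently, and each one fails with probability at most $\alpha$ per adjacent jump.

\appendix

\section{Proof of Theorem~\ref{thm:KKT}}
\label{app:KKT}

A vector $\bg$ solves the convex problem \eqref{eq:TV} if and only if zero is a subgradient of
the cost at $\bg$, that is, $\by-\bg=B^{\rm T}\bw$ for some
$\bw\in\lambda\,\partial\|\cdot\|_1(B\bg)$. In coordinates, with $w_0=w_N=0$, this reads
\begin{equation}\label{eq:subgrad}
w_k-w_{k-1}=g_k-y_k,\qquad |w_k|\le\lambda,\qquad
w_k=\lambda\sign(g_{k+1}-g_k)\ \text{ if }g_{k+1}\ne g_k .
\end{equation}
Under ES, $\bg$ is constant on piece $l$, and $w_k$ moves from $\lambda s_{l-1}$ to
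$\lambda s_l$ across it. Summing the first equation over the piece shows that the constant is
$\hat h_l$. Summing it over the first $i$ points shows that the dual variables are the
$w_{l,i}$. Hence \eqref{eq:signs} and \eqref{eq:box} hold.

Conversely, $w_{l,0}=\lambda s_{l-1}$ and $w_{l,N_l}=\lambda s_l$, so the quantities
\eqref{eq:candidate} join into vectors $\bg$ and $\bw$ that satisfy the first equation of
\eqref{eq:subgrad}. Conditions \eqref{eq:signs} and \eqref{eq:box} give the rest of
\eqref{eq:subgrad}, and $\sign(B\bg)=\sign(B\bbf)$. \qed

\section{Proof of Theorem~\ref{thm:ES}}
\label{app:ES}

Dividing $\by$, $\bbf$ and $\lambda$ by $\sigma$, we may take $\sigma=1$. When a single piece
$l$ is considered, we write $n=N_l$ and drop the index $l$ from $\bar\epsilon_l$, $b_{l,i}$ and
$w_{l,i}$. The $b_i$ are centered and jointly Gaussian, with $b_0=b_n=0$ and
$\Cov(b_i,b_j)=i(n-j)/n$ for $i\le j$.

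\begin{proof}[Proof of part (i)]
If $s_{l-1}=s_l=s$, then $w_i=\lambda s-b_i$. For every $\lambda$, condition \eqref{eq:box}
therefore forces $sb_i\ge0$ for all $i$. In other words, the smallest of the almost surely
distinct numbers $sb_0,\dots,sb_{n-1}$ must be $sb_0$. A cyclic shift of the noise by $k$ places
preserves its law and replaces $b_i$ by $b_{i+k}-b_k$, with indices modulo $n$. It thus shifts
the position of the minimum by $k$. That position is consequently uniform, and equals $0$ with
probability $1/n$.
\end{proof}

\begin{lem}\label{lem:piece}
With probability at least $1-\alpha$,
\begin{equation}\label{eq:good}
\bar\epsilon<\delta_n\qquad\text{and}\qquad -z(2n-i)\le b_i\le zi\quad(1\le i<n).
\end{equation}
\end{lem}

\begin{proof}
The function $e^{x^2/2}Q(x)=(2\pi)^{-1/2}\int_0^\infty e^{-xv-v^2/2}\,dv$ is decreasing.
Comparison with $x=0$ gives
$\prob(\bar\epsilon\ge\delta_n)\le\frac12e^{-n\delta_n^2/2}=\alpha/(12n)$. This settles $n=1$,
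so let $m=n-1\ge1$. Since $z>\Phi^{-1}(3/4)>2/3$, we have $z^2/2>1/5$, and comparison with $x=z$
gives
\begin{equation}\label{eq:tail}
2Q\bigl(z\sqrt{1+t}\,\bigr)\le\alpha e^{-t/5},\qquad t\ge0 .
\end{equation}

\emph{Upper bound on $b_i$.} The running means $M_i=b_i/i$ satisfy
$\Cov(M_i,M_j)=1/j-1/n=\Var M_j$ for $i\le j$. Hence $0=M_n,M_{n-1},\dots,M_1$ is a walk with
independent centered Gaussian steps. Once it first exceeds $z$, the sum of its remaining steps
is nonnegative with conditional probability at least $1/2$. Therefore
\[
\prob\bigl(\max_iM_i>z\bigr)\le2\,\prob(M_1>z)=2Q\bigl(z\sqrt{1+1/m}\,\bigr)
\le\alpha e^{-1/(5m)}\le\alpha-\frac{\alpha}{6m},
\]
where the last step uses $e^{-x}\le1/(1+x)$ and $5m+1\le6m$.

\emph{Lower bound on $b_i$.} Since $(2n-i)^2-8i(n-i)=(2n-3i)^2\ge0$, we have
$\Var b_i\le(2n-i)^2/(8n)$. A union bound and \eqref{eq:tail} give
\[
\prob\bigl(b_i<-z(2n-i)\text{ for some }i\bigr)\le m\,Q\bigl(z\sqrt{8n}\,\bigr)
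\le\frac{\alpha m}{2}\,e^{-(8m+7)/5}\le\frac{\alpha}{12m},
\]
because $e^{(8m+7)/5}\ge e^2e^m\ge6m^2$. The three failure probabilities add up to at most
$\alpha$.
\end{proof}

\begin{proof}[Proof of part (ii)]
As the signs alternate, each piece is either a valley (below its neighbors) or a peak (above
them). Call piece $l$ \emph{good} if \eqref{eq:box} holds on it and if $\hat h_l<h_l+r_l$ for a
valley, or $\hat h_l>h_l-r_l$ for a peak. If all pieces are good, then \eqref{eq:height} gives
\eqref{eq:signs}, and ES holds by Theorem~\ref{thm:KKT}. Whether a piece is good depends only on
its own noise. By independence, it suffices to show that each of the two boundary pieces is good
with probability at least $1-\alpha$, and each of the $L-2$ interior pieces with probability at
least $1-2\alpha$.

Negating the signal and the noise exchanges peaks and valleys, and turns $w_i$ into $-w_i$.
Reversing their order turns $b_i$ into $-b_{n-i}$ and $w_i$ into $-w_{n-i}$. Both operations
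preserve goodness and the law of the noise, so we may assume that the piece is a valley with
$s_{l-1}=-1$. The requirement $\hat h_l<h_l+r_l$ is then $\bar\epsilon<\delta_n$. With
$u=\lambda/n\ge z$, condition \eqref{eq:box} becomes, for $1\le i<n$,
\begin{align*}
-u(2n-i)&\le b_i\le ui &&\text{on a boundary piece }(s_l=0),\\
-2u(n-i)&\le b_i\le2ui &&\text{on an interior piece }(s_l=1).
\end{align*}
A boundary piece is thus good whenever \eqref{eq:good} holds. An interior piece is good whenever
\eqref{eq:good} holds both for its noise and for its reversed noise, since the latter gives
$-b_i\le z(n-i)$. By Lemma~\ref{lem:piece}, these events have probability at least $1-\alpha$
and $1-2\alpha$ respectively.
\end{proof}

\begin{proof}[Proof of the bound \eqref{eq:locations}]
Suppose that $\hat\bbf_\lambda$ has the correct jump locations, with jump signs $t_j$ and
$t_0=t_L=0$. Summing \eqref{eq:subgrad} over piece $j$ shows that its fitted level is
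$a_j=\bar y_j+(t_j-t_{j-1})\lambda/N_j$, where $\bar y_j=h_j+\bar\epsilon_j$. Hence, for
$1\le j<L$,
\[
t_j(\bar y_{j+1}-\bar y_j)=|a_{j+1}-a_j|
+\frac{\lambda(1-t_jt_{j-1})}{N_j}+\frac{\lambda(1-t_jt_{j+1})}{N_{j+1}}>0 .
\]
So $t_j\ne s_j$ implies $s_j(\bar y_{j+1}-\bar y_j)<0$. This event does not involve $\lambda$,
and its probability is the term of index $j$ in \eqref{eq:locations}. If instead
$t_{l-1}=s_{l-1}$ and $t_l=s_l$, then the proof of part~(i) applies to piece $l$ and contributes
$1/N_l$.
\end{proof}

\end{document}
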